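\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\operatorname{grad}}

\title{Least-effort paths of robotic systems\\ and rigidity of biased Riemannian splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the paths traced by a fully actuated mechanical system $(Q,g)$ that moves from rest to rest with least effort, where effort is measured by a cometric $\tilde g$ describing the actuators. Robot planners and models of human reaching often take these paths to be geodesics. First, we determine when this is correct. For complete $g$, the short least-effort paths are geodesics of some Riemannian or Finsler metric if and only if $\tilde g$ is parallel. In every other case there are arbitrarily short optimal paths with unbounded curvature. Second, we solve the inverse optimal control problem for analytic systems on closed manifolds, with the dynamics, the cost and the timing all unknown. Unless $\tilde g$ is parallel, the unparametrized paths determine the Levi-Civita connection of $g$, and they determine the cost up to one constant for each decoupled subsystem. Finally, we apply the results to robot arms, show that completeness cannot be dropped, and find a connection whose geodesics best approximate short optimal motions.
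\end{abstract}

\tableofcontents

\section{Introduction}

Two tensors on the configuration manifold $Q$ determine the effort of a mechanical motion $\gamma$. The mass metric $g$, with Levi-Civita connection $\nabla$, gives the force $g(\nabla_{\dot\gamma}\dot\gamma,\bullet)$ that the motion requires. A positive definite cometric $\tilde g$ gives the price of that force. The resulting cost is
\begin{equation}\label{eq:cost}
I(\gamma)=\int_0^1 h(\nabla_{\dot\gamma}\dot\gamma,\nabla_{\dot\gamma}\dot\gamma)\,dt,
\qquad h(u,u):=\tilde g\bigl(g(u,\bullet),g(u,\bullet)\bigr).
\end{equation}
For an arm with mass matrix $M$ and identical motors at its joints, the integrand is the sum of squared torques, and $h$ has matrix $M^2$. Cabrera and Hatton \cite{CH} derived the equations for the extremals of \eqref{eq:cost} and named them \emph{biased splines}.

We call $(Q,g,\tilde g)$ a \emph{system}, and say that it is \emph{unbiased} if $\nabla\tilde g=0$. A \emph{least-effort motion} from $x$ to $y$ minimizes $I$ among the $H^2$ curves from $x$ to $y$ that start and end at rest. Its image is a \emph{least-effort path}. We ask when these paths are geodesics, and what they reveal about the system when they are not.

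\paragraph{Geodesic planning}
When $\tilde g$ is the dual metric $g^*$, the extremals are Riemannian cubics \cite{NHP,CL,BSCK} and the least-effort paths are geodesics. Geodesics of the mass metric are widely used for robots \cite{SM,KK} and as a model of human movement \cite{BLF,KJMA}. Cabrera and Hatton assert that this practice amounts to assuming $\tilde g=g^*$, and that the curves produced by other cometrics cannot be described by any single metric. They illustrate the bias numerically (see also \cite{gaits}), but do not prove either assertion. We prove both in corrected form: ``dual'' has to be replaced by ``parallel'', and the second assertion can fail when $g$ is incomplete.

\paragraph{Inverse optimal control}
Recovering a metric from its unparametrized geodesics is the classical problem of projective equivalence, and there are infinite-dimensional families of metrics for which the answer is not unique \cite{LC}. Motivated by motor control, Jean, Maslovskaya and Zelenko \cite{JMZ} studied its sub-Riemannian version, and Jean and Maslovskaya \cite{JM} studied quadratic costs for control-affine systems. Product structures are a known source of nonuniqueness in this theory. In those works the control system is given, and the data are optimal trajectories between general states. Here the dynamics is also unknown. The data are only the paths between nearby rest states, without timing, and they have $2\dim Q$ parameters while the extremals have $4\dim Q$.

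\paragraph{Overview of results}
Both main theorems come from one observation. A least-effort path typically leaves its initial point like the graph of $r\mapsto r^{3/2}$. We call this singularity a \emph{hook}.

Theorem~\ref{thm:geodesic} characterizes the systems without hooks. For complete $g$, they are exactly the unbiased systems. Any other complete system has short optimal paths that are not geodesics of any smooth metric or connection, and optimal paths with subarcs that are not optimal. Its paths therefore cannot be obtained by minimizing an additive path cost on $Q$.

Hooks also constrain the timing of a motion, and this makes the inverse problem rigid. Theorem~\ref{thm:local} shows that, wherever there are hooks, the paths determine the whole spline equation. Theorem~\ref{thm:global} classifies all systems that have the same paths as a given analytic system on a closed manifold. In particular, if $g$ has irreducible holonomy and $\tilde g$ is not a constant multiple of $g^*$, then \emph{the shapes of the short least-effort paths determine both $g$ and $\tilde g$ up to constant factors}.

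\paragraph{Outline of the paper}
Section~\ref{sec:prelim} simplifies the cost and constructs the short motions. Section~\ref{sec:hooks} treats hooks and geodesic planning, and Section~\ref{sec:inverse} treats the inverse problem. Section~\ref{sec:examples} contains examples and computes the cost of using geodesics anyway. Appendix~\ref{app} collects elementary integrals.

\paragraph{About the presentation}
Throughout, $Q$ is connected, without boundary, and of dimension $d\ge2$. All tensors are smooth, and there are no potential forces. A property holds for \emph{short} paths if each point has a neighborhood such that the property holds whenever both endpoints lie in it. We write $z\parallel u$ for $u\wedge z=0$.

\section{Preliminaries on the geometric setting: costs and short motions}\label{sec:prelim}

In this section we rewrite the problem using the Levi-Civita connection $D$ of $h$. Inner products, norms, transposes and gradients refer to $h$, and $R$ is the curvature of $D$. Along a curve, $v=\dot\gamma$ and a prime denotes the $D$-covariant time derivative.

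\subsection{The reduced Lagrangian}

Let $S(u,v)=\nabla_uv-D_uv$. This tensor is symmetric, and
\[
\nabla\tilde g=0\iff\nabla h=0\iff S=0.
\]
Define $T$ by letting $\ip{T(u,v)}{z}$ be the total symmetrization of $\ip{S(u,v)}{z}$, and put
\begin{equation}\label{eq:wP}
w(v)=S(v,v)-T(v,v),\qquad
P(v)=|S(v,v)|^2-\tfrac23\ip{(D_vS)(v,v)}{v}.
\end{equation}
Equivalently, $\ip{w(v)}{z}=\frac23[(\nabla_zh)(v,v)-(\nabla_vh)(v,z)]$, so $w$ measures the failure of $h$ to be a Codazzi tensor of $g$. We write $dw(v)$ for the differential of $w$, and $\partial P(v)$ for the gradient of $P$, within a tangent space. Then
\begin{equation}\label{eq:orth}
\ip{w(v)}{v}=0,\qquad dw(v)^{\top}v=-w(v).
\end{equation}
The second identity is the derivative of the first. Both also hold with $D_zw$ in place of $w$.

Expanding the square, the integrand of \eqref{eq:cost} becomes
\begin{equation}\label{eq:reduced}
L=|v'+S(v,v)|^2=\Lambda+\frac23\frac{d}{dt}\ip{S(v,v)}{v},
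\qquad
\Lambda:=|v'|^2+2\ip{v'}{w(v)}+P(v).
\end{equation}
We call $\Lambda$ the \emph{reduced Lagrangian}. Let $c(x)$ be the mean of $P$ over the unit sphere of $T_xQ$, and define the open set
\begin{equation}\label{eq:U}
U=\{x\in Q:\ w_x\ne0,\ \text{ or }\ P_x\ne c(x)|\cdot|^4,\ \text{ or }\ dc_x\ne0\}.
\end{equation}
For a real analytic system, $U$ is either empty or dense.

\subsection{The spline equation}

A variation field $\xi$ changes $v$ by $\xi'$ and $v'$ by $\xi''+R(\xi,v)v$. Integration by parts gives the Euler--Lagrange equation of $\Lambda$, which is also that of $L$:
\begin{equation}\label{eq:EL}
v'''+B'+R\bigl(v'+w(v),v\bigr)v+Y=0,
\end{equation}
where
\[
B=(w(v))'-dw(v)^{\top}v'-\tfrac12\partial P(v),\qquad
\ip{Y}{z}=\ip{v'}{(D_zw)(v)}+\tfrac12(D_zP)(v).
\]
In a chart, \eqref{eq:EL} reads $q^{(4)}=F(q,\dot q,\ddot q,\dddot q)$. Here $F$ is a sum of multilinear terms of the types
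\begin{equation}\label{eq:types}
(\dot q,\dddot q),\quad(\ddot q,\ddot q),\quad(\dot q,\dot q,\ddot q),\quad(\dot q,\dot q,\dot q,\dot q),
\end{equation}
with coefficients smooth in $q$. In particular, rescaling time takes solutions to solutions.

For a solution starting at rest, let $a=v'(0)=\ddot q(0)$ and $j=v''(0)=\dddot q(0)$ be the initial acceleration and jerk. If $\Gamma$ denotes the Christoffel form of $D$, then \eqref{eq:orth} and \eqref{eq:EL} give
\begin{equation}\label{eq:snap}
v'''(0)=-3w(a),\qquad q^{(4)}(0)=-3w(a)-3\Gamma(a,a).
\end{equation}

\subsection{Short motions}

We use the polynomials
\[
\tau=t(1-t),\qquad s=3t^2-2t^3,\qquad \eta=\tfrac9{10}\tau^2(1+2\tau).
\]

\begin{lemma}\label{lem:short}
Nearby points $x,y$ are joined by a unique least-effort motion $\gamma_{x,y}$. It is smooth in $(x,y,t)$, and it is the only rest-to-rest solution of \eqref{eq:EL} from $x$ to $y$ with small $(a,j)$. In a chart, for $y=x+\eps u$,
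\begin{equation}\label{eq:shape}
q(t)=x+\eps s\,u+\eps^2\bigl[\tfrac12s(1-s)\,\Gamma(u,u)+\eta\,w(u)\bigr]+O(\eps^3)
\end{equation}
in every $C^k$ norm, with $\Gamma$ and $w$ evaluated at $x$.
\end{lemma}

\begin{proof}
The curve $x+s(t)(y-x)$ has cost $O(|y-x|^2)$. While a curve remains in a fixed compact coordinate ball, its $g$-speed grows at a rate bounded by a constant times $|\nabla_vv|$. A curve that starts at rest and has cost $O(|y-x|^2)$ therefore stays in the ball, and lies within $O(|y-x|)$ of the constant curve $x$ in $H^2$. A minimizing sequence has a subsequence converging in $C^1$ and weakly in $H^2$, and its limit is a minimizer by lower semicontinuity.

Write $q=x+s(y-x)+\zeta$ with $\zeta\in H^2_0$. The cost is smooth in $(x,y,\zeta)$. At $y=x$, $\zeta=0$, its Hessian in $\zeta$ is the coercive form $2\int|\ddot\zeta|^2$. By the implicit function theorem there is just one critical point with $\zeta$ small, and it must be the minimizer. The shooting map $(a,j)\mapsto(q(1),\dot q(1))$ has the invertible differential $(a/2+j/6,\ a+j/2)$ at the origin. It thus provides a smooth family of small classical solutions, and these are the minimizers.

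In normal coordinates for $h$ at $x$, the first-order term in $\eps$ is $su$. By \eqref{eq:orth} and \eqref{eq:EL}, the second-order term satisfies $q_2^{(4)}=-\frac32(s'^2)''w(u)$, and $q_2,\dot q_2$ vanish at both ends. Since $\eta''=\frac95-\frac32s'^2$, we get $q_2=\eta\,w(u)$. The formula $\exp_x\xi=x+\xi-\frac12\Gamma(\xi,\xi)+O(|\xi|^3)$ then gives \eqref{eq:shape} in any chart.
\end{proof}

Since $\dot q=\eps\tau\,(6u+O(\eps))$, a short path with $x\ne y$ is an embedded arc that is smooth at its interior points. Differentiating \eqref{eq:shape} at $t=0$ gives
\begin{equation}\label{eq:aj}
a=6\eps u+\eps^2\bigl[3\Gamma(u,u)+\tfrac95w(u)\bigr]+O(\eps^3),\qquad
j=-12\eps u-6\eps^2\Gamma(u,u)+O(\eps^3).
\end{equation}
For fixed $x$, we may therefore use $a$ instead of $y$ to parametrize the short motions, and write $j=J(a)$ with $J$ smooth.

\section{Least-effort paths: hooks and geodesics}\label{sec:hooks}

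In this section we show that the set $U$ detects hooks, and then determine when it is empty.

\subsection{Hooks}

A motion is \emph{hooked} if $a\wedge j\ne0$. Its path then has unbounded curvature, since
\[
\frac{|v\wedge v'|}{|v|^3}\sim\frac{|a\wedge j|}{2|a|^3\,t}\qquad\text{as }t\to0.
\]
Whether the curvature of a compact arc is bounded does not depend on the metric used to measure it.

\begin{lemma}\label{lem:J}
We have $J(a)=-2a+\frac1{10}w(a)+J_3(a)+O(|a|^4)$, where
\begin{equation}\label{eq:J3}
J_3(a)=\tfrac1{210}(D_aw)(a)-\tfrac1{280}\partial P(a)+W(a)
\end{equation}
and $W(a)$ is a fixed linear combination of $dw(a)w(a)$, $dw(a)^{\top}w(a)$ and $dw(w(a))^{\top}a$. If $w=0$ and $P=c|\cdot|^4$ near $x$, then
\begin{equation}\label{eq:J4}
a\wedge J(a)=\tfrac1{4620}|a|^4\,a\wedge\grad c+O(|a|^6).
\end{equation}
\end{lemma}

\begin{proof}
Work in a $D$-parallel frame along the motion. Multiply \eqref{eq:EL} by $(1-t)^2$ and integrate by parts, using $v(0)=v(1)=0$ and $B(0)=0$. This gives
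\begin{equation}\label{eq:moment}
j+2a=\int_0^1\Bigl[2(1-t)B+(1-t)^2\bigl(R(v'+w(v),v)v+Y\bigr)\Bigr]dt.
\end{equation}
By \eqref{eq:shape} and \eqref{eq:aj}, $v=\tau a+\eta_1(t)w(a)+O(|a|^3)$ for a fixed polynomial $\eta_1$. Also $w_{\gamma(t)}=w_x+\frac16s\,D_aw+O(|a|^2)$. The curvature term is $O(|a|^4)$ because $R(a,a)=0$, and $Y=O(|a|^4)$ because $\ip{a}{(D_zw)(a)}=0$. By \eqref{eq:orth},
\[
B=3\tau\tau'\,w(a)+\bigl(\tau^3+\tfrac12s\tau\tau'\bigr)(D_aw)(a)-\tfrac12\tau^3\partial P(a)+\cdots+O(|a|^4),
\]
where the omitted terms are fixed polynomials in $t$ times the three vectors that make up $W(a)$. The integrals in Appendix~\ref{app} give the first assertion.

Under the hypothesis of the second assertion, $v=\tau a+O(|a|^3)$ and $B=-2c|v|^2v$. Hence $a\wedge B$ and $a\wedge R(v',v)v$ are $O(|a|^6)$, while $Y=\frac12\tau^4|a|^4\grad c(x)+O(|a|^5)$. Now \eqref{eq:J4} follows from \eqref{eq:moment}.
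\end{proof}

Let $U^\circ$ be the set of points $x$ at which one of the following holds:
\begin{itemize}
\item $w_x\ne0$;
\item $w=0$ near $x$, and $P_x\ne c(x)|\cdot|^4$;
\item $w=0$ and $P=c|\cdot|^4$ near $x$, and $dc_x\ne0$.
\end{itemize}
This is an open dense subset of $U$. In the three cases, the leading Taylor term of $a\wedge J(a)$ is a nonzero multiple of $a\wedge w(a)$, $a\wedge\partial P(a)$ and $|a|^4a\wedge\grad c$, respectively. These polynomials are nonzero: the first by \eqref{eq:orth}, the second because $P$ is not constant on the unit sphere, and the third because $d\ge2$.

Call $u\in T_xQ$ \emph{generic} if the leading term does not vanish at $u$. Generic vectors form an open dense cone. For generic $u$ and small $\eps>0$, the motions with $y=x+\eps u$ or with $a=\eps u$ are hooked.

\subsection{When a single metric suffices}

\begin{theorem}\label{thm:geodesic}
For a system $(Q,g,\tilde g)$, the following are equivalent.
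\begin{enumerate}
\item[(i)] The short least-effort paths are geodesic arcs of some Riemannian metric, smooth Finsler metric or affine connection.
\item[(ii)] Every subarc of a short least-effort path is the least-effort path between its ends.
\item[(iii)] Each short least-effort path has bounded curvature.
\item[(iv)] $U=\emptyset$; that is, $w=0$ and $P=c|\cdot|^4$ with $c$ constant.
\end{enumerate}
If $g$ is complete, these conditions hold if and only if $\nabla\tilde g=0$. The paths are then geodesics of $g$.
\end{theorem}

No completeness or growth condition is imposed on $\tilde g$ or $h$. The proof uses Banach's theorem \cite{Banach}: a symmetric multilinear form $A$ on a Euclidean space satisfies
\[
\sup_{|u_1|=\dots=|u_k|=1}|A(u_1,\dots,u_k)|=\sup_{|u|=1}|A(u,\dots,u)|.
\]

\begin{proof}
Clearly (i) implies (iii). If $U\ne\emptyset$, there are arbitrarily short hooked motions, so (iii) implies (iv). By \eqref{eq:shape}, the map $(x,y)\mapsto(\gamma_{x,y}(\frac12),y)$ is a local diffeomorphism along the diagonal. Under (ii), every sufficiently short path is therefore the second half of another one. It is then smooth at its initial point and has no hook, so (ii) also implies (iv).

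Assume (iv). For $|u|=1$, the curve $\exp^h_x(r(t)u)$ solves \eqref{eq:EL} exactly when $r^{(4)}=6c\,r'^2r''$. Shooting gives small monotone rest-to-rest solutions of this scalar equation. By Lemma~\ref{lem:short}, the short least-effort paths are the short $h$-geodesic arcs. This proves (i) and (ii).

If $\nabla\tilde g=0$, then $D=\nabla$ and (iv) holds. It remains to show that (iv) forces $S=0$ when $g$ is complete. Condition (iv) says that $\ip{S(\cdot,\cdot)}{\cdot}$ is totally symmetric and that
\begin{equation}\label{eq:riccati}
\ip{(D_vS)(v,v)}{v}=\tfrac32\bigl(|S(v,v)|^2-c|v|^4\bigr).
\end{equation}

\smallskip\noindent{\bf The constant $c$ is not positive.}
Along a nonconstant $g$-geodesic we have $v'=-S(v,v)$. The function $f=|v|^2>0$ is defined on all of $\mathbb R$, and $f'=-2\ip{S(v,v)}{v}$. By \eqref{eq:riccati} and total symmetry,
\[
f''=3|S(v,v)|^2+3cf^2\ge3cf^2.
\]
Suppose $c>0$. After translating and possibly reversing time, $f'(0)>0$. Then $f$ is increasing for $t\ge0$, and $f'^2\ge f'(0)^2+2c\,(f^3-f(0)^3)$. So $f$ blows up in finite time, which is impossible.

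\smallskip\noindent{\bf A pointwise bound for $S$.}
Let $\rho(x)\in(0,\infty]$ be the infimum of the forward existence times of the unit-speed $h$-geodesics from $x$. Along such a geodesic, $\sigma=\ip{S(v,v)}{v}$ satisfies $\sigma'\ge\frac32\sigma^2$, by \eqref{eq:riccati} and $c\le0$. Hence $\sigma(0)\le2/(3\rho(x))$. Applying this to $\pm v$ and using Banach's theorem, we obtain
\begin{equation}\label{eq:Sbound}
|S_x(u,z)|\le\frac{2}{3\rho(x)}\,|u|\,|z|.
\end{equation}

\smallskip\noindent{\bf The metric $h$ is complete.}
Suppose $\ell=\rho(x)<\infty$. The existence time is lower semicontinuous on the unit sphere, so some unit-speed $h$-geodesic $\gamma$ from $x$ has maximal forward domain $[0,\ell)$. Since $\exp^h_x$ is defined on the open ball of radius $\ell$, the local form of the Hopf--Rinow theorem shows that the closed $h$-balls about $x$ of radius less than $\ell$ are compact. Consequently $\rho(\gamma(t))\ge\ell-t$.

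By \eqref{eq:Sbound}, a nonzero $\nabla$-parallel covector $\omega$ along $\gamma$ satisfies
\[
|\omega|'\le\frac{2|\omega|}{3(\ell-t)},\qquad\text{so that}\qquad|\omega|\le C(\ell-t)^{-2/3}.
\]
Applying this to a $g$-orthonormal parallel coframe gives $|\dot\gamma|_g\le C'(\ell-t)^{-2/3}$, which is integrable. As $g$ is complete, $\gamma(t)$ converges in $Q$ when $t\to\ell$. The geodesic then extends past $\ell$, a contradiction. Thus $\rho\equiv\infty$, and \eqref{eq:Sbound} gives $S=0$.
\end{proof}

\section{Recovering a system from its least-effort paths}\label{sec:inverse}

In this section we compare two systems on $Q$ whose short least-effort paths coincide as sets. Objects belonging to the second system carry a bar, and $K$ is the positive self-adjoint endomorphism with $\bar h=\ip{K\cdot}{\cdot}$. We first recover the reduced Lagrangian locally. We then use compactness to recover the total derivative that was discarded in \eqref{eq:reduced}.

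\subsection{Paths determine the spline equation}

\begin{theorem}\label{thm:local}
Suppose two systems have the same short least-effort paths. Then $w=\bar w$, and $h$ and $\bar h$ have the same unparametrized geodesics. Every point of $U$ has a product neighborhood $Q_1\times\dots\times Q_n$, possibly with $n=1$, on which
\begin{equation}\label{eq:split}
\Lambda=\sum_\alpha\Lambda_\alpha,\qquad\bar\Lambda=\sum_\alpha k_\alpha\Lambda_\alpha.
\end{equation}
Here $\Lambda_\alpha$ depends only on the component of the curve in $Q_\alpha$, and the constants $k_\alpha>0$ are the distinct eigenvalues of $K$. In particular, the two systems have the same time-parametrized biased splines in $U$, whatever the boundary velocities.
\end{theorem}

\begin{proof}
{\bf Step 1: second-order comparison.}
Fix $x$, and consider the two motions from $x$ to $x+\eps u$ in a chart. Take a linear function $l$ with $l(u)>0$. It is injective on the common arc. Both $\sqrt{l(q(t)-x)}$ and $\sqrt{l(\bar q(t)-x)}$ are smooth for small $t\ge0$ and have positive derivative at $0$. So there are $\lambda>0$ and a smooth function $\theta(t)=t+O(t^2)$ such that
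\[
\bar q(t/\lambda)=q(\theta(t)).
\]
It follows that $\bar a=\lambda^2a$ and $\bar j=\lambda^3(j+3\theta''(0)a)$, and \eqref{eq:aj} gives $\lambda=1+O(\eps)$.

Insert \eqref{eq:aj} into $\bar a\wedge\bar j=\lambda^5a\wedge j$ and $a\wedge\bar a=0$, and take the coefficients of $\eps^3$. With $\Phi=\bar\Gamma-\Gamma$, we obtain
\[
\bar w(u)-w(u)\parallel u,\qquad\Phi(u,u)\parallel u.
\]
The second relation says that $h$ and $\bar h$ have the same unparametrized geodesics. The first gives $\bar w(u)-w(u)=\mu(u)u$ with $\mu$ linear, by divisibility of polynomials. If $u$ is an eigenvector of $K$, then \eqref{eq:orth} for the two systems shows that $w(u)$ and $\bar w(u)$ are both orthogonal to $u$, so $\mu(u)=0$. Hence $w=\bar w$.

\smallskip\noindent{\bf Step 2: two constraints imposed by a hook.}
From now on $x\in U^\circ$ and the motion is hooked. Put $\delta(t)=\bar q(t/\lambda)-q(t)$. If $\theta=t+bt^m+O(t^{m+1})$ with $m\ge2$, then
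\begin{equation}\label{eq:delta}
\delta=b\,t^{m+1}a+O(t^{m+2}),\qquad
a\wedge\delta=\tfrac12b\,t^{m+2}\,a\wedge j+O(t^{m+3}).
\end{equation}
The curve $\bar q(t/\lambda)$ solves the barred equation with initial acceleration $a$. By \eqref{eq:snap}, $\delta^{(4)}(0)=-3\Phi(a,a)\parallel a$. Taking $m=2$ in \eqref{eq:delta} shows that $\theta''(0)=0$. Thus
\begin{equation}\label{eq:scale}
\bar a=\lambda^2a,\qquad\bar j=\lambda^3j.
\end{equation}
Let $\Delta(t)$ denote $\bar F-F$ evaluated along $q$. We claim the following.
\begin{enumerate}
\item[(A)] If $u$ is generic and $\bar q-q=\eps^k\zeta(t)+O(\eps^{k+1})$ with $k\ge2$, then $\ddot\zeta(0)\parallel u$ and $\dddot\zeta(0)=-3\ddot\zeta(0)$.
\item[(B)] If $\Delta=t^k(\Delta_0+t\Delta_1+O(t^2))$, then $\Delta_0\parallel a$. If also $\Delta_1\parallel a$, then $\Delta_0=0$.
\end{enumerate}
For (A), equations \eqref{eq:aj} and \eqref{eq:scale} give $\lambda-1=O(\eps^{k-1})$. Up to errors $O(\eps^{k+1})$, they then give $\eps^k\ddot\zeta(0)=12(\lambda-1)\eps u$ and $\eps^k\dddot\zeta(0)=-36(\lambda-1)\eps u$.

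For (B), the $3$-jet of $\delta$ at $0$ vanishes by \eqref{eq:scale}. In \eqref{eq:types}, the third derivative is always multiplied by the velocity, which is $O(t)$. Hence
\[
\delta^{(4)}=\Delta+O\bigl(t|\dddot\delta|+|\ddot\delta|+|\dot\delta|+|\delta|\bigr).
\]
Gronwall's inequality gives $\delta^{(i)}=O(t^{k+4-i})$ for $i\le3$, and so $\delta^{(4)}=\Delta+O(t^{k+2})$. The coefficients of $t^{k+4}$ and $t^{k+5}$ in $\delta$ are therefore positive multiples of $\Delta_0$ and $\Delta_1$. Now \eqref{eq:delta} applies with $m=k+3$. It shows that $\Delta_0$ is a positive multiple of $ba$, and that $a\wedge\Delta_1$ is a positive multiple of $b\,a\wedge j$. This proves (B). We may also use (B) in a parallel frame, which differs from the coordinate frame by $O(t^2)$.

\smallskip\noindent{\bf Step 3: $D=\bar D$ and $B=\bar B$.}
By \eqref{eq:shape}, (A) applies with $k=2$ and $\zeta=\frac12s(1-s)\Phi(u,u)$. Here $\ddot\zeta(0)=3\Phi(u,u)$ and $\dddot\zeta(0)=-6\Phi(u,u)$, so $\Phi=0$. Thus $D=\bar D$ and $DK=0$ on $U^\circ$. Define
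\[
Z(p,z)=\bigl(K^{-1}dw(p)^{\top}K-dw(p)^{\top}\bigr)z,\qquad
V=\tfrac12\bigl(K^{-1}\partial\bar P-\partial P\bigr).
\]
The bilinear map $Z$ is skew, by \eqref{eq:orth} for the two systems. Subtracting the two spline equations gives
\begin{equation}\label{eq:Delta}
\Delta=\bigl(Z(v,v')+V(v)\bigr)'+Y-\bar Y.
\end{equation}
We expand this in two ways. First, \eqref{eq:snap} gives $v=ta+\frac12t^2j-\frac12t^3w(a)+O(t^4)$, and \eqref{eq:orth} gives $Y,\bar Y=O(t^3)$. Hence
\begin{equation}\label{eq:Dt}
\Delta=t\,Z(a,j)+3t^2\bigl[V(a)-Z(a,w(a))\bigr]+O(t^3).
\end{equation}
Second, in normal coordinates, \eqref{eq:shape} gives
\[
\Delta=\eps^3\bigl[(s'\eta''-s''\eta')'\,Z(u,w(u))+(s'^3)'\,V(u)\bigr]+O(\eps^4).
\]
Since $\bar q-q=O(\eps^3)$ and all the terms \eqref{eq:types} are at least quadratic, $(\bar q-q)^{(4)}=\Delta+O(\eps^4)$. Therefore
\begin{equation}\label{eq:De}
\bar q-q=\eps^3\bigl[\zeta_1\,Z(u,w(u))+\zeta_2\,V(u)\bigr]+O(\eps^4)
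\end{equation}
for fixed polynomials $\zeta_1,\zeta_2$. By Appendix~\ref{app}, $\zeta_2''(0)=\frac9{35}$ and $\zeta_2'''(0)=-\frac{72}{35}$.

We now apply (B) and (A) alternately. Each polynomial identity obtained for generic $u$ holds for all $u$. By Lemma~\ref{lem:J}, $Z(a,j)=\frac1{10}Z(a,w(a))+O(|a|^4)$. So the first part of (B), applied to \eqref{eq:Dt}, gives $Z(u,w(u))\parallel u$. Then (A) and \eqref{eq:De} give $V(u)\parallel u$. The second part of (B) now applies to \eqref{eq:Dt} and gives $Z(a,j)=0$, whence
\begin{equation}\label{eq:Zw}
Z(u,w(u))=0.
\end{equation}
Finally, $\zeta_2'''(0)\ne-3\zeta_2''(0)$, so (A) gives $V=0$.

To see that $Z$ itself vanishes, let $H_\alpha$ be the eigenspace of $K$ for $k_\alpha$, and write $u=\sum u_\alpha$ accordingly. Suppose two quartic forms satisfy $\partial\bar N=K\partial N$. Then $K\operatorname{Hess}N$ is symmetric, so $\operatorname{Hess}N$ commutes with $K$. It follows that $N(u)=\sum N(u_\alpha)$ and $\bar N(u)=\sum k_\alpha N(u_\alpha)$. Since $V=0$, this gives
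\begin{equation}\label{eq:Psplit}
P(u)=\sum P(u_\alpha),\qquad\bar P(u)=\sum k_\alpha P(u_\alpha).
\end{equation}
By \eqref{eq:Zw}, it also applies to $N=|w|^2$ and $\bar N=\ip{Kw}{w}$.

For $p\in H_\alpha$, the identities $dw(p)^{\top}p=-w(p)$ and $dw(p)^{\top}Kp=-Kw(p)$ show that $w(p)\in H_\alpha$. So for $z\in H_\beta$ with $\beta\ne\alpha$, the parallelogram law gives
\[
0=N(p+z)+N(p-z)-2N(p)-2N(z)=2\,|dw(p)z|^2.
\]
We conclude that
\begin{equation}\label{eq:wsplit}
w(u)=\sum w(u_\alpha),\qquad w(u_\alpha)\in H_\alpha.
\end{equation}
Thus $dw(u)$ commutes with $K$, and $Z=0$.

\smallskip\noindent{\bf Step 4: the blocks do not depend on one another.}
The $H_\alpha$ are parallel on $U^\circ$, so $D_zw$ and $D_zP$ split in the same way as $w$ and $P$. For $z\in H_\beta$, equation \eqref{eq:Delta} becomes
\begin{equation}\label{eq:Dlast}
\ip{\Delta}{z}=\sum_\alpha\Bigl(1-\frac{k_\alpha}{k_\beta}\Bigr)
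\Bigl[\ip{v'}{(D_zw)(v_\alpha)}+\tfrac12(D_zP)(v_\alpha)\Bigr].
\end{equation}
By \eqref{eq:orth}, we may replace $v'$ here by $v'-v/t=\frac12tj+O(t^2)$. Hence $\Delta=\frac12t^3G(a)+O(t^4)$, where
\[
\ip{G(a)}{z}=\sum_\alpha\Bigl(1-\frac{k_\alpha}{k_\beta}\Bigr)\ip{J(a)}{(D_zw)(a_\alpha)},\qquad z\in H_\beta.
\]
By (B), $a\wedge G(a)$ vanishes on an initial segment of every generic ray, so its Taylor series vanishes. In particular $G_5(a)\parallel a$ for all $a$, where $G_5$ is obtained by replacing $J$ with $J_3$.

Take unit vectors $p\in H_\alpha$ and $z\in H_\beta$ with $\alpha\ne\beta$, and set $a=p+rz$. Then $\ip{G_5(a)}{z}=r\ip{G_5(a)}{p}$. The right side is $O(r^3)$, since its only term contains $(D_pw)(rz)$. By \eqref{eq:J3}, \eqref{eq:Psplit} and \eqref{eq:wsplit}, the left side equals
\[
\Bigl(1-\frac{k_\alpha}{k_\beta}\Bigr)\Bigl\langle J_3(p)+\frac r{210}(D_zw)(p),\ (D_zw)(p)\Bigr\rangle.
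\]
The coefficient of $r$ gives $(D_zw)(p)=0$. This holds throughout $U^\circ$, so only the $P$ terms remain in \eqref{eq:Dlast}, and $\Delta=O(t^4)$. The coefficient of $t^4$ is a polynomial in $a$, and (B) shows that it is parallel to $a$. Taking $a=p$ and pairing with $z$ gives $(D_zP)(p)=0$.

By continuity, $DK=0$ on $U$, so the $k_\alpha$ are locally constant there. The identities \eqref{eq:Psplit}, \eqref{eq:wsplit} and those just proved likewise extend to $U$. The parallel orthogonal distributions $H_\alpha$ integrate locally to a Riemannian product for $h$. In this product, the identities say exactly that \eqref{eq:split} holds.
\end{proof}

\subsection{Closed configuration spaces}

We say that $(\nabla,h)$ is a \emph{local product} if, near each point, $Q=\prod Q_\alpha$, the connection $\nabla$ is a product of connections on the factors, and $h=\sum h_\alpha$ is a product metric. The system then consists locally of decoupled subsystems. A single factor is allowed.

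\begin{theorem}\label{thm:global}
Let $Q$ be closed, and let $(Q,g,\tilde g)$ be real analytic or, more generally, smooth with $U$ empty or dense. A second smooth system on $Q$ has the same short least-effort paths if and only if one of the following holds.
\begin{enumerate}
\item[(a)] Both systems are unbiased, and $g$ and $\bar g$ have the same unparametrized geodesics.
\item[(b)] $\bar\nabla=\nabla$, and $(\nabla,h)$ is a local product in which $\bar h=\sum k_\alpha h_\alpha$ for constants $k_\alpha>0$.
\end{enumerate}
If $g$ has irreducible holonomy and $\tilde g$ is not a constant multiple of $g^*$, the paths determine each of $g$ and $\tilde g$ up to a constant factor.
\end{theorem}

\begin{proof}
In case (a), the paths agree by Theorem~\ref{thm:geodesic}. In case (b), the spline equations agree, so the paths agree by Lemma~\ref{lem:short}.

Conversely, suppose the paths agree. If $U=\emptyset$, both systems satisfy condition (iii) of Theorem~\ref{thm:geodesic}, and (a) follows. So assume that $U$ is dense. The tensor identities in the proof of Theorem~\ref{thm:local} then hold on all of $Q$. By de Rham's theorem \cite[Ch.~IV]{KN}, a parallel orthogonal splitting on a complete simply connected Riemannian manifold comes from a global product. Thus \eqref{eq:split} holds globally on the universal cover of $Q$.

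\smallskip\noindent{\bf The connections agree.}
Lift a unit-speed $g$-geodesic segment, of any length $\ell$, to the cover, and put $A_\alpha=\int_0^\ell\Lambda_\alpha\,dt$. Its velocity and the components of its velocity are uniformly bounded. Since $Q$ is compact, the boundary terms from \eqref{eq:reduced} that occur below are bounded by a constant $C$ independent of the segment.

As $L=0$ on the segment, $\sum A_\alpha\le C$. Now freeze all components of the curve except the one in $Q_\alpha$. The reduced action of this new curve is $A_\alpha$, and $L\ge0$ along it, so $A_\alpha\ge-C$. Each $A_\alpha$ is therefore uniformly bounded. By \eqref{eq:split} and the barred form of \eqref{eq:reduced}, so is $\int_0^\ell\bar L\,dt$.

Along the geodesic, $\bar L=e(v):=|(\bar\nabla-\nabla)(v,v)|^2_{\bar h}$. Average over the initial velocity using the Liouville probability measure $\nu$ of $g$, which is invariant under the geodesic flow. We find that $\ell\int e\,d\nu$ is bounded as $\ell\to\infty$. Hence $e=0$, and $\bar\nabla=\nabla$.

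\smallskip\noindent{\bf The connection is a product.}
We now have $S=\bar S$ and $w=\bar w$, and so $T=\bar T$. Each endomorphism $T(u,\cdot)$ is self-adjoint for both $h$ and $\bar h$. It therefore commutes with $K$ and preserves every $H_\alpha$. By symmetry, $T(H_\alpha,H_\beta)\subset H_\alpha\cap H_\beta$. Together with \eqref{eq:wsplit}, this gives
\[
P(v)=\sum_\alpha|S(v_\alpha,v_\alpha)|^2-\frac23\sum_{\alpha,\beta}\ip{(D_{v_\beta}T)(v_\alpha,v_\alpha)}{v_\alpha}.
\]
By \eqref{eq:Psplit}, the terms with $\alpha\ne\beta$ vanish. Total symmetry then shows that the $\alpha$-block of $T$ depends only on the point of $Q_\alpha$. The same is already known for $w$, so it holds for $S$. Thus $\nabla=D+S$ is a product, which proves (b).

For the last assertion, irreducible holonomy makes every parallel symmetric form a constant multiple of $g$. This excludes (a), and in case (b) it makes $\bar g$ a constant multiple of $g$. The $H_\alpha$ are $\nabla$-parallel, so there is only one of them, and $\bar h$ is a constant multiple of $h$. Finally, $\tilde g=g^{-1}hg^{-1}$.
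\end{proof}

For smooth systems in which $U$ is neither empty nor dense, Theorem~\ref{thm:local} still applies, but we do not claim a global classification.

\section{Examples}\label{sec:examples}

We apply the theorems to torque-driven mechanisms, show why their global hypotheses matter, and measure the loss incurred by geodesic planning.

\begin{example}[Arms with one motor per joint]
Let $Q$ be the torus of joint angles of an arm with $d\ge2$ revolute joints and an analytic positive definite mass matrix $M(q)$. Let the cost be a weighted sum of squared joint torques, so that $\tilde g$ is constant in the joint angles. A torsion-free connection preserving $\tilde g$ must be the flat connection of these coordinates. The arm is therefore unbiased exactly when $M$ is constant.

For every other arm, Theorem~\ref{thm:geodesic} and analyticity show that $U$ is dense. No metric then reproduces the optimal paths in any open set, so joint limits do not change the conclusion. If $M$ has irreducible holonomy, the paths determine $M$ and the motor weights, each up to an overall factor. For two joints, it is enough that the Gaussian curvature of $M$ be nonzero at one point.
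\end{example}

\begin{example}[The yaw-pitch mechanism]
The spherical mechanism of \cite{CH} has
\[
g=\cos^2\!\phi\,d\lambda^2+d\phi^2,\qquad h=\cos^4\!\phi\,d\lambda^2+d\phi^2
\]
in longitude and latitude. For $u=\partial_\lambda$,
\[
\Gamma(u,u)=2\cos^3\!\phi\sin\phi\,\partial_\phi,\qquad
w(u)=\tfrac23\cos\phi\sin\phi\,(1-3\cos^2\!\phi)\,\partial_\phi.
\]
Take two nearby points at the same latitude $\phi\in(0,\pi/2)$. By \eqref{eq:shape}, the midpoint of the optimal path rises, to leading order, $(9+13\cos^2\phi)/20$ times as far as that of the great circle. For short motions, the flattening seen numerically in \cite{CH} thus occurs when $\cos^2\phi<11/13$, and it is reversed closer to the equator.
\end{example}

\begin{example}[An incomplete system described by a single metric]
On $Q=(0,\infty)^d$, take $g$ Euclidean and $\tilde g=\operatorname{diag}(9q_i^4)$, which is not parallel. In the coordinates $\xi_i=q_i^3$,
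\[
L=\sum_i9q_i^4\ddot q_i^{\,2}
=\sum_i\Bigl(\ddot\xi_i-\frac{2\dot\xi_i^2}{3\xi_i}\Bigr)^2
=\sum_i\ddot\xi_i^{\,2}-\frac49\frac d{dt}\sum_i\frac{\dot\xi_i^3}{\xi_i}.
\]
The biased splines are exactly the Riemannian cubics of the flat metric $h=\sum d\xi_i^2$. So completeness cannot be dropped from Theorem~\ref{thm:geodesic}. Comparison with the system $(Q,h,h^*)$ shows that Theorem~\ref{thm:global} also fails on general open manifolds.
\end{example}

A common planning method chooses a geodesic path first and optimizes its timing afterwards. Formula \eqref{eq:shape} gives the cost of doing so.

\begin{proposition}\label{prop:loss}
Let $D+\Sigma$ be a torsion-free connection, let $u\in T_xQ$ be a unit vector, and let $\kappa$ be the component of $\Sigma(u,u)$ orthogonal to $u$. The least cost of a rest-to-rest motion along the short $(D+\Sigma)$-geodesic arc from $x$ to $\exp^h_x(\eps u)$ exceeds the true optimum by
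\begin{equation}\label{eq:loss}
\eps^4\Bigl[\frac{107}{35}\Bigl|\kappa-\frac{72}{107}w(u)\Bigr|^2+\frac{81}{18725}|w(u)|^2\Bigr]+O(\eps^5).
\end{equation}
\end{proposition}

\begin{proof}
Use normal coordinates at $x$, and let $q$ be the optimal motion. Any competitor $q+\zeta$ of cost $O(\eps^2)$ is within $O(\eps)$ of $x$ in $H^2$. Taylor's formula at the critical point $q$ shows that its excess cost is $(1+O(\eps))\int|\ddot\zeta|^2$.

The geodesic arc is a graph $r\mapsto\eps ru+\frac12\eps^2r(1-r)\kappa+O(\eps^3)$, with smooth remainder orthogonal to $u$. For a timing $r(t)$ of cost $O(\eps^2)$, we thus have
\[
\zeta=\eps(r-s)u+\eps^2\bigl[\tfrac12r(1-r)\kappa-\eta\,w(u)\bigr]+O(\eps^3)\quad\text{in }H^2.
\]
The timing $r=s$ has excess $O(\eps^4)$. The $u$-component shows that any timing at least as good satisfies $r=s+O(\eps)$ in $H^2$. Its transverse component is then the same as for $r=s$, up to $O(\eps^3)$. The least excess is therefore
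\[
\eps^4\int_0^1\bigl|\bigl(\tfrac12s(1-s)\kappa-\eta\,w(u)\bigr)''\bigr|^2dt+O(\eps^5).
\]
By Appendix~\ref{app}, the integral is $\frac{107}{35}|\kappa|^2-\frac{144}{35}\ip{\kappa}{w(u)}+\frac{243}{175}|w(u)|^2$. Completing the square gives \eqref{eq:loss}.
\end{proof}

The geodesics of $g$ correspond to $\Sigma=S$, and those of $h$ to $\Sigma=0$. The connection with $\Sigma(u,u)=\frac{72}{107}w(u)$ minimizes the leading term of \eqref{eq:loss} in all directions at once. Its leading excess is exactly $1/321$ of the excess for $h$-geodesics.

\appendix
\section{Some integral formulas}\label{app}

All integrals are over $[0,1]$. For $n=2,3,4$, the integral $\int\tau^n$ equals $\frac1{30},\frac1{140},\frac1{630}$, and $\int(1-t)^2\tau^4=\frac1{2310}$. The symmetry $t\mapsto1-t$ gives $\int(1-t)\tau^n=\int s\tau^n=\frac12\int\tau^n$. Since $s'=6\tau$, the coefficients in Lemma~\ref{lem:J} are
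\[
\int6(1-t)\tau\tau'=3\int\tau^2=\frac1{10},\qquad\int(1-t)\tau^3=\frac1{280},
\]
\[
\int(1-t)(2\tau^3+s\tau\tau')=\frac1{140}+\frac12\int\bigl(s-6(1-t)\tau\bigr)\tau^2=\frac1{210}.
\]

The polynomial $\zeta_2$ in \eqref{eq:De} vanishes together with its derivative at $0$ and $1$, and satisfies $\zeta_2'''=216\tau^3+\zeta_2'''(0)$. Integration by parts gives $\int\tau\zeta_2'''=0$ and $\int(1-t)\zeta_2'''=-\zeta_2''(0)$. Hence
\[
\zeta_2'''(0)=-\frac{6\cdot216}{630}=-\frac{72}{35},\qquad
\zeta_2''(0)=-\frac{216}{280}+\frac{36}{35}=\frac9{35}.
\]

Proposition~\ref{prop:loss} uses $s(1-s)=3\tau^2+4\tau^3$ and
\[
\int\bigl((\tau^2)''\bigr)^2=\frac{28}{35},\qquad
\int(\tau^2)''(\tau^3)''=\frac6{35},\qquad
\int\bigl((\tau^3)''\bigr)^2=\frac2{35}.
\]

\end{document}
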